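\documentclass[10pt,aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}{\bm r}
\newcommand{\bV}{\bm V}
\newcommand{\one}{\bm 1}
\newcommand{\kav}{\langle\kappa\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Straight flight of swarms with delayed harmonic coupling:\\
instability at large mean degree and stabilization by unequal links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Straight flight in a rigid formation is the simplest collective motion of a swarm. Mean-field theory predicts that it survives communication delay, missing links, and differences among the agents. We ask whether any choice of network and acceleration factors makes it stable in the full equations of motion. We consider $N$ self-propelled agents in two or more dimensions, with harmonic attraction of strength $a$ along a connected undirected network, a common delay $\tau>0$, and no repulsion. We prove a lower bound on the sum of the growth rates that holds for all such networks and all acceleration factors. On an unweighted network it shows that straight flight is unstable whenever the mean degree exceeds $300$. A second bound removes the degree condition once $N\ge1875\,(a\kappa_{\max}\tau^2)^2$, where $\kappa_{\max}$ is the largest acceleration factor. Regular networks are unstable at every size, while some irregular networks below these thresholds remain undecided. The answer is reversed when links may have unequal strengths. Every connected graph above an absolute size admits link weights and acceleration factors for which straight flight is exponentially stable, up to changes of position and heading.
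\end{abstract}

\maketitle

\section{Introduction}

Groups of cells, fish, birds, and robots organize their motion through simple pairwise interactions \cite{Vicsek2012,Viragh2014}. Among the patterns that result, translation has a special place, since it is the one that takes the group somewhere. A designer who wants a swarm to travel in formation must cope with delayed communication, a limited number of links, and vehicles that are not alike. The last two are also design freedoms. This paper asks whether they can be used to undo the effect of the first.

A standard setting for such questions consists of agents that have a preferred speed and attract each other harmonically \cite{Mikhailov1999,Erdmann2005}. Without delay, translation is only marginally stable at linear order. Popovici proved that it is nonlinearly stable for identical, globally coupled agents in the plane, with sideways oscillations decaying like $t^{-1/2}$ \cite{Popovici2023}. Undelayed flocks with other potentials are treated in \cite{Carrillo2014}.

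The effects of delay were studied in \cite{Forgoston2008,Romero2012}, where an equation for the center of mass gives a diagram of translating, ring, and rotating states. A closure that includes second moments was derived in \cite{Romero2014}. Hindes \textit{et al.} later found the modes that decide the stability of the ring and rotating states of large, homogeneous, globally coupled swarms \cite{Hindes2020}.

Szwaykowska \textit{et al.} \cite{Szwaykowska2016} combined delay with a communication network and individual acceleration factors. They found that all three patterns, which they call quasi-stable, persist in the mean field. On networks with a few highly connected nodes, simulations and an annealed approximation show drifting swarms in which each agent traces a bow-tie orbit \cite{Hindes2016}. These works do not decide whether such internal motion can be avoided.

There are good reasons to think that it can. Frequency differences \cite{Aronson1990} and delay \cite{Reddy1998,Atay2003} can each quench self-excited oscillators. In a linear flocking model with delay, optimized unequal gains can stabilize a flock that equal gains cannot \cite{Montanari2025}. The usual reduction to scalar modes \cite{Huddy2016} needs identical units of equal total coupling, so it does not apply to the question at hand.

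We study the model of \cite{Szwaykowska2016} at finite $N$, without approximation. As in the analytical part of that work, we omit repulsion. Our main result (Theorem~\ref{thm:main}) limits the amount of instability that any undirected network can remove. It implies that translation is unstable on every connected unweighted network of mean degree above $300$, for all acceleration factors and all positive delays. For bounded parameters, translation is unstable on all but finitely many connected unweighted networks (Corollary~\ref{cor}). We then show that the equality of the links is essential. If both link weights and acceleration factors may be chosen, translation can be stabilized on every connected graph with enough vertices (Theorem~\ref{thm:stable}).

The main proof belongs to the tradition of Bode's integral \cite{Bode1945,Freudenberg1985} and of sum rules for perturbation determinants \cite{Killip2003}. The difficulty is to bound a determinant from below without knowing where its zeros lie. We do this at the frequencies for which the delay is an odd number of half periods, and then extend the bound by subharmonicity.

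\section{Model Formulation}

Consider $N\ge2$ agents with positions $\br_j\in\mathbb R^d$, $d\ge2$, obeying
\begin{equation}\label{eq:model}
\ddot\br_j=\kappa_j\bigl(1-\|\dot\br_j\|^2\bigr)\dot\br_j
-\frac{a\kappa_j}{N}\sum_{l=1}^N A_{jl}\bigl(\br_j(t)-\br_l(t-\tau)\bigr).
\end{equation}
The coupling $a$, the delay $\tau$, and the acceleration factors $\kappa_j$ are positive. We write $\kav$ and $\kappa_{\max}$ for the mean and the maximum of the $\kappa_j$.

Throughout, $A$ is symmetric and nonnegative, has zero diagonal, and defines a connected graph. We call the network \emph{unweighted} if $A_{jl}\in\{0,1\}$, which is the case considered in \cite{Szwaykowska2016}. Set
\[
k_j=\sum_lA_{jl},\qquad \bar k=\frac1N\sum_jk_j,\qquad w=\max_{j,l}A_{jl},\qquad D=\diag(k_j),\qquad L=D-A.
\]
The spectral norm of $A$ is $\|A\|$, and $\one$ is the vector of ones.

A \emph{translating state} is a solution $\br_j=\bV t+\bm x_j$ with $\bV\ne0$. Substitution gives
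\[
(1-\|\bV\|^2)\bV=\frac aN\bigl[(L\bm x)_j+\tau k_j\bV\bigr].
\]
Since the range of $L$ is $\one^\perp$, these equations can be solved exactly when
\begin{equation}\label{eq:speed}
\|\bV\|^2=1-\frac{a\tau\bar k}{N}.
\end{equation}
The offsets $\bm x_j$ are then determined by $\bV$ up to a common shift. Whenever we speak of the translating state, we assume $a\tau\bar k<N$, so that it exists.

Changes of position and heading should not count as instabilities. The identity
\[
\br_j(t)-\br_l(t-\tau)=(\br_j-\br_N)(t)-(\br_l-\br_N)(t)+\int_{t-\tau}^t\dot\br_l(s)\,ds
\]
turns Eq.~\eqref{eq:model} into a smooth autonomous retarded equation for the relative positions and the velocities. We give its histories the supremum norm. In this reduced equation the translating states form a $(d-1)$-dimensional sphere $\mathcal M$ of equilibria. We call translation \emph{unstable} if $\mathcal M$ is not Lyapunov stable. We call it \emph{exponentially stable} if $\mathcal M$ is Lyapunov stable and every solution starting near $\mathcal M$ converges exponentially to a point of $\mathcal M$.

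\section{System Dynamics Near the Translating State}\label{sec:lin}

The linearization of Eq.~\eqref{eq:model} separates into the direction of $\bV$ and $d-1$ identical transverse directions. Define
\[
m_j=\frac{N}{a\kappa_j\tau^2},\qquad M=\diag(m_j),\qquad \chi=\sum_j\frac1{m_j}=a\tau^2\kav .
\]
By Eq.~\eqref{eq:speed}, a transverse displacement $e^{\lambda t/\tau}u$ solves the linearized equations if and only if $\Delta(\lambda)u=0$, where
\begin{equation}\label{eq:Delta}
\Delta(\lambda)=\lambda^2M-\bar k\lambda I+D-e^{-\lambda}A .
\end{equation}
The matrix for longitudinal displacements is
\begin{equation}\label{eq:long}
\Delta_\parallel(\lambda)=\lambda^2M+b\lambda I+D-e^{-\lambda}A,\qquad b=\frac{2N}{a\tau}-3\bar k .
\end{equation}
Passing to relative positions removes one factor $\lambda$ from the determinant in each direction.

The term $-\bar k\lambda I$ has a simple origin. Each agent is pulled toward places that its neighbors have already left, so the swarm flies below its preferred speed. The propulsion then acts as a negative friction on sideways motion. The delayed coupling damps some modes, and the question is whether it can damp them all.

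By a \emph{root} we mean a zero of $\det\Delta$, counted with multiplicity. The roots in a half-plane $\re\lambda\ge-x$ are bounded, locally uniformly in the coefficients. Their number therefore changes under a deformation only through the boundary line.

We use two standard facts about an equilibrium of a smooth retarded equation \cite[Ch.~10]{Hale1993}, \cite[Chs.~VIII, IX]{Diekmann1995}. If some eigenvalue has positive real part, there is a nonconstant solution that tends to the equilibrium as $t\to-\infty$. If none has, there is a local center manifold that contains all nearby equilibria, and its dimension is the number of eigenvalues on the imaginary axis. Stability within this manifold then implies stability, and each nearby solution approaches a solution on the manifold exponentially.

The solution given by the first fact cannot remain in $\mathcal M$. Hence translation is unstable whenever the \emph{total growth rate}
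\[
\Sigma=\frac1\tau\sum_{\text{roots}}(\re\lambda)_+,\qquad s_+=\max(s,0),
\]
is positive. Conversely, suppose that in $\re\lambda\ge0$ the function $\det\Delta$ has only a double zero at the origin and $\det\Delta_\parallel$ has only a simple zero there. Then the center manifold has dimension $d-1$ and coincides locally with $\mathcal M$, so translation is exponentially stable.

To estimate $\Sigma$, we compare $\Delta$ with its diagonal part $P=\diag(P_j)$, where
\[
P_j(\lambda)=m_j\lambda^2-\bar k\lambda+k_j .
\]
Both zeros of $P_j$ have positive real part, and their sum is $\bar k/m_j$. With any choice of square roots, put
\[
K=e^{-\lambda}P^{-1/2}AP^{-1/2},\qquad f=\frac{\det\Delta}{\det P}=\det(I-K),\qquad Q=\sum_{j,l}|K_{jl}|^2 .
\]
For $x\ge0$ define
\begin{equation}\label{eq:J}
J(x)=\sum_{\text{roots}}(\re\lambda+x)_+-\bar k\chi-2Nx .
\end{equation}
This function is convex, and $J(0)=\tau\Sigma-\bar k\chi$.

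Littlewood's lemma \cite[Sec.~3.8]{Titchmarsh1939} gives the following for a function that is meromorphic in a closed right half-plane and equals $1+O(|\lambda|^{-2})$ there. The boundary integral of its log modulus, divided by $2\pi$, is the sum of the distances of its zeros from the boundary minus the same sum for its poles. Applied to $f$, it gives
\begin{equation}\label{eq:little}
J(x)=\frac1{2\pi}\int_{-\infty}^\infty\log|f(-x+\ii y)|\,dy\qquad(x>0).
\end{equation}

The eigenvalues $z_n$ of $K$ satisfy $\sum z_n=\tr K=0$ and, by Schur's inequality, $\sum|z_n|^2\le Q$. Since $\log|1-z|\le-\re z+|z|^2/2$, we obtain the classical bound
\begin{equation}\label{eq:upper}
\log|f|\le Q/2 .
\end{equation}
On the line $\lambda=-x+\ii y$ we have $P_j=m_jq_j$, where
\begin{equation}\label{eq:q}
q_j=\Omega_j^2-y^2-2\ii\beta_jy,\qquad
\Omega_j^2=x^2+\frac{\bar kx+k_j}{m_j},\qquad
\beta_j=x+\frac{\bar k}{2m_j},\qquad
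\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{|q_j|^2}=\frac1{4\beta_j\Omega_j^2}.
\end{equation}
The symmetry of $A$ and the inequality $\sum_lA_{jl}^2\le wk_j$ give
\[
Q=e^{2x}\sum_{j,l}\frac{A_{jl}^2}{|P_jP_l|}
\le we^{2x}\sum_j\frac{k_j}{|P_j|^2}
\le we^{2x}\sum_j\frac1{m_j}\frac{\Omega_j^2}{|q_j|^2}.
\]
Integrating, and using $\beta_j\ge x$, we find
\begin{equation}\label{eq:U}
J(x)\le\frac1{2\pi}\int_{-\infty}^\infty\frac{Q(-x+\ii y)}2\,dy\le U(x)\,w\chi,\qquad U(x)=\frac{e^{2x}}{8x}.
\end{equation}

\section{Instability of Collective Translation}

We treat regular networks first, then weak coupling, and then the general case.

\subsection{Regular networks}

For identical, globally coupled agents, the instability is elementary. Its mechanism is already visible in the moment equations of \cite{Romero2014}. When all degrees are equal, differences among the agents do not help.

\begin{proposition}\label{prop:reg}
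If all $k_j$ are equal, then for any acceleration factors at least $2N-2$ roots have positive real part.
\end{proposition}

\begin{proof}
Let $k$ be the common degree, so that $\|A\|=k$, and let $\bar m$ be the mean of the $m_j$. For real $y\ne0$, the imaginary part of $\Delta(\ii y)$ is the definite matrix $-kyI+A\sin y$. Thus $\ii y$ is not a root.

Near the origin, $\Delta\one=O(\lambda^2)$, and the compression of $\Delta$ to $\one^\perp$ is invertible. Taking a Schur complement, we see that $\det\Delta$ is a nonvanishing factor times
\[
(\bar m-k/2)\lambda^2+k\lambda^3/6+O(\lambda^4).
\]
The multiplicity of the root $0$ thus depends on $M$ only through $\bar m$. We may therefore deform $M$ linearly to $\bar mI$ without changing the number of roots in $\re\lambda>0$.

The determinant now has a factor $\bar m\lambda^2-k\lambda+k-\nu e^{-\lambda}$ for each eigenvalue $\nu$ of $A$. For each of the $N-1$ eigenvalues in $[-k,k)$, we can move $\nu$ to $0$ without a zero meeting the imaginary axis. Each of these factors has two zeros in $\re\lambda>0$.
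\end{proof}

\subsection{Weak coupling}

On an irregular network $\|A\|>\bar k$, and the preceding argument fails. If the coupling is weak, however, $2N$ roots are separated from the others, and we can estimate their sum.

\begin{theorem}\label{thm:weak}
If $a\kappa_{\max}\tau^2\|A\|/N\le2/5$, then $\Sigma\ge a\tau\kav\,(\bar k-\tfrac45w)$.
\end{theorem}

\begin{proof}
The hypothesis says that $\|A\|/m_j\le2/5$ for all $j$. On the line $\re\lambda=-2$ we have $|P_j|\ge4m_j$, and hence $\|K\|\le e^2/10<3/4$. Deforming $P-te^{-\lambda}A$ from $t=0$ to $t=1$ shows that exactly $2N$ roots lie to the right of this line. By Eq.~\eqref{eq:J}, their real parts add up to $\bar k\chi+J(2)$. This sum is at most $\tau\Sigma$.

For $|z|\le3/4$ we have $\log|1-z|+\re z\ge-\sum_{n\ge2}|z|^n/n\ge-1.14|z|^2$. Thus $\log|f|\ge-1.14\,Q$ on the line. Equation~\eqref{eq:q} and the Cauchy--Schwarz inequality give
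\[
\frac1{2\pi}\int_{-\infty}^\infty Q(-2+\ii y)\,dy
\le\frac{e^4}{32}\sum_{j,l}\frac{A_{jl}^2}{m_jm_l}
\le\frac{e^4}{32}\,w\|A\|\sum_j\frac1{m_j^2}
\le\frac{e^4}{80}\,w\chi .
\]
Since $1.14\,e^4/80<4/5$, Eq.~\eqref{eq:little} yields $J(2)\ge-\frac45w\chi$.
\end{proof}

\subsection{Arbitrary coupling}

In general we have no line that is known to be free of roots. A bound of the same form nevertheless holds, with a larger constant.

\begin{theorem}\label{thm:main}
For every connected undirected network without loops, weighted or not, and all positive $a$, $\tau$, $\kappa_1,\dots,\kappa_N$,
\begin{equation}\label{eq:main}
\Sigma\ge a\tau\kav\,(\bar k-300\,w).
\end{equation}
\end{theorem}

\begin{proof}
Let $y_n=(2n+1)\pi$ for $n\in\mathbb Z$. At $\lambda=-1+\ii y_n$ the factor $e^{-\lambda}$ is real. The imaginary part of $\Delta$ is then diagonal and definite, so no root can lie there, whatever the network. In Appendix~\ref{app:nodes} we prove the quantitative version
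\begin{equation}\label{eq:nodes}
\sum_{n\in\mathbb Z}\log|f(-1+\ii y_n)|\ge-21.3\,w\chi .
\end{equation}

We now pass from these points to a whole line. Put $x_1=1/8$ and $x_2=29/8$. The function $f$ is analytic and bounded on the closed strip $-x_2\le\re\lambda\le-x_1$. Hence $\log|f|$ is at most the Poisson integral of its boundary values $\phi_r(y)=\log|f(-x_r+\ii y)|$, $r=1,2$. The strip has width $7/2$, and the line $\re\lambda=-1$ lies a quarter of the way across. The two Poisson kernels are therefore
\[
p_1(t)=\frac1{7[\sqrt2\cosh(2\pi t/7)-1]},\qquad
p_2(t)=\frac1{7[\sqrt2\cosh(2\pi t/7)+1]} .
\]
Let $\Pi_r(y)=2\pi\sum_np_r(y-y_n)$. Appendix~\ref{app:kernel} shows that
\begin{equation}\label{eq:Pi}
0.164\le\Pi_1\le2.3,\qquad 0\le\Pi_2\le0.45 .
\end{equation}
The $\phi_r$ are integrable, so we may sum the Poisson inequality over $n$. With Eq.~\eqref{eq:nodes}, this gives
\[
-21.3\,w\chi\le\frac1{2\pi}\int_{-\infty}^\infty\bigl[0.164\,\phi_1+(\Pi_1-0.164)\phi_1+\Pi_2\phi_2\bigr]dy .
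\]
The first term integrates to $0.164\,J(x_1)$. The other two have nonnegative weights, so Eqs.~\eqref{eq:upper} and \eqref{eq:U} apply to them. Since $U(x_1)<1.29$ and $U(x_2)<48.6$,
\[
0.164\,J(x_1)\ge-(21.3+2.3\times1.29+0.45\times48.6)\,w\chi\ge-46.2\,w\chi .
\]
Thus $J(x_1)\ge-282\,w\chi$.

Finally, $x_1=x_2/29$ and $J$ is convex. Using Eq.~\eqref{eq:U} once more,
\[
J(0)\ge\frac{29J(x_1)-J(x_2)}{28}\ge-\frac{29\times282+49}{28}\,w\chi\ge-300\,w\chi .
\]
As $J(0)=\tau\Sigma-\bar k\chi$ and $\chi=a\tau^2\kav$, this is Eq.~\eqref{eq:main}.
\end{proof}

The term $a\tau\kav\bar k$ in Eq.~\eqref{eq:main} is the total growth rate produced by the negative friction alone. On an unweighted network, the delayed coupling can therefore remove at most a fraction $300/\bar k$ of it.

The proof also gives a general limit on amplitude death. Consider oscillators
\[
m_j\ddot\xi_j-c_j\dot\xi_j+k_j\xi_j=\sum_lA_{jl}\,\xi_l(t-1),\qquad m_j,c_j,k_j>0 .
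\]
Here $A$ may be any real symmetric matrix with zero diagonal, and $w$ any number such that $\sum_lA_{jl}^2\le wk_j$ for all $j$. Replacing $\bar k$ by $c_j$ in $P_j$ changes none of the estimates. The real parts of the unstable characteristic roots thus add up to at least $\sum_j(c_j-300w)/m_j$.

\subsection{Large swarms}

\begin{corollary}\label{cor}
On a connected unweighted network, the translating state of Eq.~\eqref{eq:model} is unstable if any one of the following holds:
\begin{enumerate}
\item[(i)] the network is regular;
\item[(ii)] $\bar k>300$;
\item[(iii)] $a\kappa_{\max}\tau^2\le2/5$;
\item[(iv)] $N\ge1875\,(a\kappa_{\max}\tau^2)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $w=1$ and $\bar k\ge1$. Cases (i) and (ii) follow from Proposition~\ref{prop:reg} and Theorem~\ref{thm:main}. Case (iii) follows from Theorem~\ref{thm:weak}, because $\|A\|<N$. In case (iv) we may assume $\bar k\le300$. Then $\|A\|^2\le\tr A^2=N\bar k\le300N$, so that
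\[
a\kappa_{\max}\tau^2\|A\|/N\le\sqrt{300/1875}=2/5,
\]
and Theorem~\ref{thm:weak} applies again.
\end{proof}

The instability does not fade in the thermodynamic limit. Let $n_+$ be the number of roots with positive real part on an unweighted network. Equation~\eqref{eq:J} gives $n_+-2N\le J(1)-J(0)$, which is at most $301\chi$ by Eq.~\eqref{eq:U} and Theorem~\ref{thm:main}. If $\bar k>300$, some mode therefore grows at a rate of at least
\[
\frac{\Sigma}{n_+}\ge\frac{a\tau\kav(\bar k-300)}{2N+301\,a\tau^2\kav}.
\]
Let $N\to\infty$ with $a$, $\tau$, and $\kav$ fixed and $\bar k/N\to p>0$, as for the Erd\H{o}s--R\'enyi networks of \cite{Szwaykowska2016}. The lower bound then tends to $ap\tau\kav/2$, regardless of how the acceleration factors are distributed or correlated with the degrees.

\section{Realization of Stable Translation}

By Theorem~\ref{thm:main}, a stable swarm must contain a link of weight at least $\bar k/300$. We now show that two dominant links are enough.

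\begin{theorem}\label{thm:stable}
There is an absolute constant $N_0$ with the following property. Given $a,\tau>0$ and any connected graph on $N\ge N_0$ vertices, one can choose weights in $(0,1]$ on its edges and acceleration factors $\kappa_j>0$ so that the translating state of Eq.~\eqref{eq:model} exists and is exponentially stable.
\end{theorem}

In the construction, two agile agents quench each other's oscillations, by the mechanism of amplitude death \cite{Aronson1990,Reddy1998}. The remaining agents are attached by ever weaker links and respond ever more slowly. In each slow mode the two strong links move as a unit, and their delay supplies the damping.

\begin{proof}
Number the vertices so that $\{1,2\}$ and $\{2,3\}$ are edges and every $j\ge4$ has a neighbor with a smaller label. Set $A_{12}=\epsilon$ and $A_{23}=1-\epsilon$. For each $j\ge4$, give the weight $\delta^j$ to one edge from $j$ to a smaller label. Give all other edges the weight $\delta^{N+1}$. As $\delta\to0$,
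\[
k_1\to\epsilon,\qquad k_2\to1,\qquad\bar k\to2/N .
\]
Let $\Delta_n$, $L_n$, and $A_n$ denote the leading $n\times n$ blocks. Call $\Delta_n$ \emph{stable} if it is invertible throughout $\re\lambda\ge0$. We choose $\epsilon$ and $N_0$ first, then $\delta$, and then $m_3,\dots,m_N$ in turn.

\emph{The agile pair.} Take $m_1=\epsilon$ and $m_2=1/4$. If $(k_1,k_2,\bar k)$ is replaced by $(\epsilon,1,0)$, then
\[
\det\Delta_2=\frac\epsilon4\Bigl[(\lambda^2+1)(\lambda^2+4)-4\epsilon e^{-2\lambda}\Bigr].
\]
For small $\epsilon$, the bracket has exactly four zeros in $\re\lambda\ge-1$, near $\pm\ii$ and $\pm2\ii$. At $\epsilon=0$ they move with velocity $d\lambda/d\epsilon=4e^{-2\lambda}/(4\lambda^3+10\lambda)$. The real part of this velocity is $-\frac23\sin2$ at $\pm\ii$ and $\frac13\sin4$ at $\pm2\ii$. Both are negative.

Fix $\epsilon\in(0,1)$ so small that all four zeros have negative real part. Stability persists under small changes of $(k_1,k_2,\bar k)$. There is thus an absolute $N_0\ge4$ such that, for any graph with $N\ge N_0$, the true block $\Delta_2$ is stable for all sufficiently small $\delta$.

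\emph{The slow modes.} For $3\le n\le N$, write the Schur complement as
\[
\frac{\det\Delta_n(\lambda)}{\det\Delta_{n-1}(\lambda)}=m_n\lambda^2+\zeta_n(\lambda).
\]
The function $\zeta_n$ does not depend on $m_n$. It is analytic at $0$, since $L_{n-1}$ is positive definite by connectivity. Let $h\in\mathbb R^n$ minimize $h^TL_nh$ subject to $h_n=1$. From $\Delta(0)=L$ and $\Delta'(0)=A-\bar kI$ we get
\begin{equation}\label{eq:zeta}
\zeta_n(0)=h^TL_nh,\qquad\zeta_n'(0)=h^T(A_n-\bar kI)h .
\end{equation}
Neither number depends on $M$.

Let $n<N$. Then $\zeta_n(0)>0$. The total weight of the edges leaving $\{1,\dots,n\}$ is $\one^TL_n\one=O(\delta^{n+1})$, and so
\[
\sum_{j<l\le n}A_{jl}(h_j-h_l)^2\le h^TL_nh=O(\delta^{n+1}).
\]
For small $\delta$, the vertices $1,\dots,n$ are connected by edges of weight at least $\delta^n$. It follows that $h\to\one$, and hence $\zeta_n'(0)\to2-2n/N>0$, as $\delta\to0$. Fix $\delta$ so that $\Delta_2$ is stable and $\zeta_n'(0)>0$ for all $3\le n<N$.

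Suppose that $3\le n<N$ and that $\Delta_{n-1}$ is stable. Then $\zeta_n$ is analytic in $\re\lambda\ge0$ and is $O(1+|\lambda|)$ there. As $m_n\to\infty$, any zero of $m_n\lambda^2+\zeta_n$ in this half-plane must therefore be $O(m_n^{-1/2})$. Rescale $\lambda$ by $m_n^{-1/2}$. By Rouch\'e's theorem and the implicit function theorem, there are just two zeros of that size, namely
\[
\lambda=\pm\ii\sqrt{\frac{\zeta_n(0)}{m_n}}-\frac{\zeta_n'(0)}{2m_n}+O(m_n^{-3/2}).
\]
Both have negative real part, so $\Delta_n$ is stable for large $m_n$. By induction we can make $\Delta_{N-1}$ stable.

For $n=N$ we have $h=\one$, and Eq.~\eqref{eq:zeta} gives $\zeta_N(0)=\zeta_N'(0)=0$. Thus $|\zeta_N/\lambda^2|$ is bounded in $\re\lambda\ge0$. Choose $m_N$ larger than this bound. The only root in $\re\lambda\ge0$ is then a double root at the origin.

\emph{Longitudinal motion.} Multiplying $A$ and $M$ by the same positive number leaves the roots unchanged. Take this number so small that all weights are at most $1$, that $a\tau\bar k<N$, and that $b>\|A\|$ in Eq.~\eqref{eq:long}. Then set $\kappa_j=N/(a\tau^2m_j)$.

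For $\re\lambda\ge0$, $\lambda\ne0$, we have $|(1-e^{-\lambda})/\lambda|\le1$. Every unit vector $u$ therefore satisfies
\[
\re\frac{u^*\Delta_\parallel u}{\lambda}
=\re\Bigl[\lambda\,u^*Mu+b+\frac{u^*Lu}{\lambda}+\frac{1-e^{-\lambda}}{\lambda}\,u^*Au\Bigr]\ge b-\|A\|>0,
\]
so $\Delta_\parallel(\lambda)$ is invertible. The zero of $\det\Delta_\parallel$ at the origin is simple, because $\one^T\Delta_\parallel'(0)\one=N(b+\bar k)>0$. The criterion of Sec.~\ref{sec:lin} now gives exponential stability.
\end{proof}

The stability is robust. Since $\one^T\Delta'(0)\one=0$ for every network, the double root stays at the origin when the parameters change. The conclusion therefore persists under sufficiently small changes of $a$, $\tau$, the weights, and the acceleration factors.

\section{Conclusion}

We have asked whether a network and a set of acceleration factors can make the straight flight of a delay-coupled swarm stable. For harmonic attraction along equal bidirectional links, they cannot once the mean degree exceeds an absolute constant. They also cannot at any degree once the swarm is large compared with $(a\kappa_{\max}\tau^2)^2$. With unequal links, stable straight flight is possible on every connected graph above an absolute size. The distinction comes from the internal modes of the swarm, which the equation for the center of mass leaves out.

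Our results concern rigid translation. They do not exclude a swarm that drifts while its members oscillate, and they are consistent with the bow-tie orbits seen in \cite{Hindes2016}. They also do not cover repulsion, which can couple transverse and longitudinal motion.

One part of the question remains open. We have not decided the irregular unweighted networks that lie outside both Corollary~\ref{cor} and Theorem~\ref{thm:weak}. For any bound on $a\kappa_{\max}\tau^2$ there are only finitely many, but they include networks of the size commonly simulated. The constant $300$ has not been optimized, and replacing it by any number below $1$ would settle all of them. It would also be useful to find stable designs with moderate contrasts, since the proof of Theorem~\ref{thm:stable} uses widely separated weights and acceleration factors.

\appendix

\section{The determinant at odd half periods}\label{app:nodes}

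We prove Eq.~\eqref{eq:nodes}. The first step is a matrix inequality that needs no smallness assumption on $A$.

\begin{lemma}\label{lem}
Let $A$ be real and symmetric with zero diagonal. Let $W=\diag(W_j)$ with all $\im W_j>0$, and put $\sigma_j=\im W_j/|W_j|$ and $\ell_j=1+\log(1/\sigma_j)$. Then
\[
\log\left|\frac{\det(W-A)}{\det W}\right|\ge-\sum_{j,l}\frac{A_{jl}^2\,\ell_l}{|W_jW_l|}.
\]
\end{lemma}

\begin{proof}
Let $B_{jl}=A_{jl}/|W_jW_l|^{1/2}$ and, for $t\ge0$, let $Z_t=\diag(W_j/|W_j|+\ii t)$. The imaginary part of $Z_t-B$ is the positive matrix $Y_t=\diag(\sigma_j+t)$, so $R_t=(Z_t-B)^{-1}$ exists. For a real vector $v$ and $h=R_tv$,
\[
h^*Y_th=\im(h^*v)\le|h^*v|\le(h^*Y_th)^{1/2}(v^TY_t^{-1}v)^{1/2}.
\]
It follows that
\begin{equation}\label{eq:res}
|v^TR_tv|=|h^*v|\le v^TY_t^{-1}v .
\end{equation}

Put $g(t)=\log|\det(Z_t-B)/\det Z_t|$. We must bound $g(0)$, and we know that $g(t)\to0$ as $t\to\infty$. We have $g'=\re[\ii\tr(R_t-Z_t^{-1})]$ and
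\[
R_t-Z_t^{-1}=Z_t^{-1}BZ_t^{-1}+Z_t^{-1}BR_tBZ_t^{-1}.
\]
The first term on the right has zero trace. Apply Eq.~\eqref{eq:res} to the columns of $B$, and use $|(Z_t)_{jj}|^2\ge1+t^2$. This gives
\[
|g'(t)|\le\sum_{j,l}\frac{B_{jl}^2}{(1+t^2)(\sigma_l+t)} .
\]
The lemma follows by integration, since for $0<\sigma\le1$
\[
\int_0^\infty\frac{dt}{(1+t^2)(\sigma+t)}=\frac{\pi\sigma/2+\log(1/\sigma)}{1+\sigma^2}\le1+\log\frac1\sigma .\qedhere
\]
\end{proof}

Take $\lambda=-1+\ii y_n$ and $W=e^\lambda P=-P/e$, so that $f=\det(W-A)/\det W$. By Eq.~\eqref{eq:q}, every $\im W_j$ has the sign of $y_n$. Lemma~\ref{lem} applies, after complex conjugation if $y_n<0$, with $\sigma_j=2\beta_j|y_n|/|q_j|$. Use
\[
\frac{\ell_l}{|P_jP_l|}\le\frac1{|P_j|^2}+\frac{\ell_l^2}{4|P_l|^2},\qquad \sum_lA_{jl}^2\le wk_j\le wm_j\Omega_j^2 .
\]
The result is
\begin{equation}\label{eq:point}
-\log|f(-1+\ii y_n)|\le e^2w\sum_j\frac1{m_j}\,\frac{\Omega_j^2}{|q_j|^2}\Bigl(1+\frac{\ell_j^2}4\Bigr).
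\end{equation}

Fix $j$ and drop this index. Write $y=y_n$ and $z=\Omega^2-y^2$. Since $\beta\ge1$,
\begin{equation}\label{eq:lor}
\frac{\Omega^2}{|q|^2}\le\frac{\Omega^2}{z^2+4y^2}
\le\frac{1+y^2+\Omega^2}{z^2+4y^2+2z+1}
=\frac12\sum_\pm\frac1{1+(\Omega\pm y)^2}.
\end{equation}
The middle inequality is equivalent to
\[
(y^2-1)z^2-(2y^2+1)z+4y^4+3y^2\ge0 .
\]
This holds because $y^2\ge2$, which makes the discriminant negative.

Next, let $s$ be either of the numbers $\Omega\pm y$. Then $|z|\le2|y||s|+s^2$, so
\[
\sigma^{-2}\le1+\frac{z^2}{4y^2}\le1+2s^2+\frac{s^4}{2y^2}\le(1+s^2)^2 .
\]
Hence $\ell\le1+\log(1+s^2)$ for both choices of $s$. Together with Eq.~\eqref{eq:lor}, this gives
\begin{equation}\label{eq:G}
\frac{\Omega^2}{|q|^2}\Bigl(1+\frac{\ell^2}4\Bigr)\le\frac{G(\Omega+y)+G(\Omega-y)}2,
\qquad
G(s)=\frac{1+\frac14[1+\log(1+s^2)]^2}{1+s^2}.
\end{equation}
In terms of $v=1+\log(1+s^2)$ we have $G=e^{1-v}(1+v^2/4)$, so $G$ decreases with $|s|$. Also $G(0)=5/4$. The substitution $s=\tan\theta$ and the standard integrals of $\log\cos\theta$ and $\log^2\cos\theta$ give
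\[
\int_{-\infty}^\infty G\,ds=\pi+\frac\pi4\Bigl[(1+2\log2)^2+\frac{\pi^2}3\Bigr]<\frac{13\pi}4 .
\]

List the points of any translate of $2\pi\mathbb Z$ in order of distance from the origin. These distances are at least $0,\pi,2\pi,\dots$. For any even function $F\ge0$ that decreases with $|s|$, and any real $c$, we therefore have
\begin{equation}\label{eq:lattice}
\sum_{n\in\mathbb Z}F(c+2\pi n)\le\sum_{n\ge0}F(n\pi)\le F(0)+\frac1{2\pi}\int_{-\infty}^\infty F\,ds .
\end{equation}
The right side of the inequality in Eq.~\eqref{eq:G}, summed over all $y=y_n$, is thus at most $5/4+13/8=23/8$. Since $23e^2/8<21.3$, summing Eq.~\eqref{eq:point} over $n$ proves Eq.~\eqref{eq:nodes}.

\section{Bounds on the Poisson kernels}\label{app:kernel}

We prove Eq.~\eqref{eq:Pi}. Put $c_n=\sqrt2\cosh(2\pi^2n/7)$. Then $c_0=\sqrt2$, $11.90<c_1<11.91$, $c_2>198$, and $c_{n+1}>16c_n$ for $n\ge1$. In particular, $\sum_{n\ge2}(c_n-1)^{-1}<0.006$. The first inequality in Eq.~\eqref{eq:lattice} gives
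\begin{align*}
\Pi_1&\le\frac{2\pi}7\sum_{n\ge0}\frac1{c_n-1}<\frac{2\pi}7(2.415+0.092+0.006)<2.3,\\
\Pi_2&\le\frac{2\pi}7\sum_{n\ge0}\frac1{c_n+1}<\frac{2\pi}7(0.415+0.078+0.006)<0.45 .
\end{align*}

For the lower bound, keep only the two points $y_n$ nearest to $y$. Their distances from $y$ are $t$ and $2\pi-t$ for some $t\in[0,\pi]$. The second derivative of $p_1$ has the sign of $2C^2+\sqrt2\,C-4$, where $C=\cosh(2\pi t/7)$. Thus $p_1$ is convex on $[1,\infty)$, and $p_1(t)+p_1(2\pi-t)\ge2p_1(\pi)$ when $t\ge1$. The same inequality holds when $t<1$, because then $p_1(t)>p_1(1)>0.13>2p_1(\pi)$. Consequently
\[
\Pi_1\ge4\pi p_1(\pi)=\frac{4\pi}{7(c_1-1)}>0.164 .
\]

\end{document}
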